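\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[lined,boxed,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\supp}{\mathrm{supp}}
\numberwithin{equation}{section}

\title{A Short Proof of Sparse Recovery\\ for the Truncated Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Yuan and Zhang that the truncated power
method recovers a sparse dominant eigenvector from a noisy matrix. We give a
short proof from first principles. One inner product is bounded from above and
from below, and the resulting inequality accounts for multiplication, noise and
truncation together. The proof uses no matrix perturbation theory and treats
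early and late iterations alike. It yields the original theorem with its
original constants. It also removes one hypothesis and improves the dependence
of the final error on the eigen-gap.
\end{abstract}

\section{Introduction}

Let $A$ be a symmetric $p\times p$ matrix and let $k\le p$. The \emph{largest
$k$-sparse eigenvalue} problem is
\begin{equation}\label{eq:problem}
\max_{x\in\mathbb{R}^p}\; x^\top Ax, \qquad
\text{subject to } \|x\|=1,\ \|x\|_0\le k .
\end{equation}
In estimation tasks such as sparse principal component analysis (sparse PCA),
the input has the form
\begin{equation}\label{eq:model}
A=\bar A+E,
\end{equation}
with $\bar A$ and $E$ symmetric, and the real target is a sparse dominant
eigenvector $\bar x$ of $\bar A$. The noise $E$ may have large spectral norm.
Only its small principal submatrices are under control.

\citet{YZ11} introduced the truncated power method (TPower) for
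\eqref{eq:problem} and proved that its iterates approach $\bar x$ geometrically,
up to an error governed by those submatrices. Their proof uses five lemmas. At
each step it introduces the dominant eigenvector of a submatrix of $A$, which is
compared with $\bar x$ through Weyl's inequality and an eigenvector perturbation
bound. It then measures the progress of an exact power step toward this moving
target, and separately the loss from truncation. The pieces are assembled into
two recursions, for correlations below and above roughly $1/\sqrt3$.

Every proof of the theorem known to us uses this division into perturbation,
power step and truncation. The division is kept in the journal version
\citep{YZ13}, which parametrizes the result differently, and in extensions to
low-rank eigenmatrices \citep{BCFW19} and to several eigenvectors \citep{LA21}.
Recent analyses concern other statements. \citet{KSTZ26} study a restarted
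variant that draws fresh samples at each step. \citet{HMWW26} weigh the power
step against the truncation loss when the leading eigenvector of $A$ itself is
compressible.

This paper proves the theorem of \citet{YZ11} with a single lemma. Let $h$ be
the component of $\bar x$ orthogonal to the \emph{new} iterate $x_t$. The part
of $Ax_{t-1}$ that survives truncation is parallel to $x_t$, so only discarded
entries contribute to $h^\top Ax_{t-1}$, and these are small. On the other hand,
\eqref{eq:model} bounds the same number from below. Comparing the two bounds
relates the errors of consecutive iterates, and a scalar calculation finishes
the proof. No eigenvalue or eigenvector of $A$, or of a submatrix of $A$,
appears.

Several ingredients have precedents. The count of discarded against retained
coordinates occurs inside Lemma~4 of \citet{YZ11}. Bounding the effect of the
discarded part by the squared error \emph{after} thresholding is the relative
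concavity idea of \citet{LB18}, and our estimate \eqref{eq:upper} is a version
of their inequality for unit vectors. Projected power iterations for other
constraint sets have been compared directly with the population eigenvector by
\citet{YN20} and \citet{LLGHS22}. A one-step guarantee of the form ``the error
contracts or is at the noise level'' is familiar from the noisy power method of
\citet{HP14}. What we add is the one-step inequality obtained from the test
vector $h$, and the deduction of the whole theorem from it. The proof invokes no
result from these papers.

\subsection{Notation}

We write $\|x\|$ for the Euclidean norm, $[x]_i$ for the $i$-th entry,
$\supp(x)$ for the support, and $\|x\|_0=|\supp(x)|$. The eigenvalues of a
symmetric matrix $B$ are $\lambda_1(B)\ge\dots\ge\lambda_p(B)$. The
\emph{restricted perturbation error} is
\[
\rho(E,s):=\max\{|x^\top Ex| : \|x\|=1,\ \|x\|_0\le s\}.
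\]
Equivalently, it is the largest spectral norm of a principal submatrix of $E$ of
order at most $s$. Hence
\begin{equation}\label{eq:bilinear}
|v^\top Ew|\le\rho(E,s)\,\|v\|\,\|w\|
\qquad\text{whenever } |\supp(v)\cup\supp(w)|\le s .
\end{equation}

\subsection{Paper Organization}

Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:analysis}
states the recovery theorem and compares it with the original.
Section~\ref{sec:conclusion} concludes. The complete proof is in
Appendix~\ref{app:proof}.

\section{Truncated Power Method}
\label{sec:method}

A step of TPower multiplies the current vector by $A$, keeps $k$ entries of
largest magnitude, and rescales. Algorithm~\ref{alg:tpower} gives the details.

\begin{definition}
The truncation $y_F$ of a vector $y\in\mathbb{R}^p$ to an index set $F$ is the
vector in $\mathbb{R}^p$ that agrees with $y$ on $F$ and vanishes elsewhere.
\end{definition}

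\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\Input{symmetric $A$, cardinality $k\le p$, unit vector $x_0$ with
$\|x_0\|_0\le k$}
\For{$t=1,2,\dots$}{
Choose a set $F_t$ of $k$ indices at which $Ax_{t-1}$ is largest in magnitude\;
Set $x_t=(Ax_{t-1})_{F_t}\,/\,\|(Ax_{t-1})_{F_t}\|$\;
}
\caption{TPower \citep{YZ11}}\label{alg:tpower}
\end{algorithm}

\begin{remark}
Ties may be broken arbitrarily, and $x_t$ is defined whenever $Ax_{t-1}\ne0$.
Yuan and Zhang also normalize $Ax_{t-1}$ before truncating it, which produces
the same iterates.
\end{remark}

\section{Sparse Recovery Analysis}
\label{sec:analysis}

We work in the model \eqref{eq:model} under the assumption of \citet{YZ11}.
Neither $A$ nor $\bar A$ has to be positive semidefinite.

\begin{assumption}\label{as:main}
The matrix $\bar A$ satisfies $\lambda:=\lambda_1(\bar A)>0$ and
$\Delta\lambda:=\lambda-\max_{j>1}|\lambda_j(\bar A)|>0$. Its unit eigenvector
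$\bar x$ for the eigenvalue $\lambda$ has $\bar k$ non-zero entries.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, let $k\ge4\bar k$ and $s=2k+\bar k$, and
suppose that $\rho(E,s)\le\Delta\lambda/2$. Put
\[
\gamma(s):=\frac{\lambda-\Delta\lambda+\rho(E,s)}{\lambda-\rho(E,s)},\qquad
\delta(s):=\frac{\sqrt2\,\rho(E,s)}
{\sqrt{\rho(E,s)^2+(\Delta\lambda-2\rho(E,s))^2}} .
\]
Let $x_0$ be a unit vector with $\|x_0\|_0\le k$ and $|x_0^\top\bar x|\ge u$,
where $u\in[0,1]$ satisfies
\[
\mu_1:=(1-\gamma(s)^2)\,u(1-u^2)/2-\big(2\delta(s)+(\bar k/k)^{1/2}\big)>0 .
\]
Then all iterates of Algorithm~\ref{alg:tpower} are defined, and for every
$t\ge0$,
\begin{equation}\label{eq:new}
\sqrt{1-|x_t^\top\bar x|}\le
\max\left\{(1-\mu_1)^{t/2}\sqrt{1-|x_0^\top\bar x|},\;
\frac{3\rho(E,s)}{\Delta\lambda}\right\}.
\end{equation}
In particular, if
$\mu_2:=\sqrt{(1+3(\bar k/k)^{1/2})(1-0.45(1-\gamma(s)^2))}<1$, then with
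$\mu=\max(\sqrt{1-\mu_1},\mu_2)$,
\begin{equation}\label{eq:old}
\sqrt{1-|x_t^\top\bar x|}\le
\mu^t\sqrt{1-|x_0^\top\bar x|}+\frac{\sqrt5\,\delta(s)}{1-\mu_2}.
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:old} is Theorem~1 of \citet{YZ11}, where it is stated under
the stronger initial condition $|x_0^\top\bar x|\ge u+\delta(s)$. Inequality
\eqref{eq:new} needs no condition on $\mu_2$, and its error term is smaller by a
factor of at least $\lambda/\Delta\lambda$. Indeed, if $\mu_2<1$, then
$1-\mu_2\le1-\mu_2^2\le0.45(1-\gamma(s)^2)\le\Delta\lambda/\lambda$, while
$\sqrt5\,\delta(s)\ge3\rho(E,s)/\Delta\lambda$; see \eqref{eq:constants}.
\end{remark}

\begin{remark}
The order $\rho(E,s)/\Delta\lambda$ cannot be improved. Let $e_1,e_2$ be the
first two coordinate vectors, and take
$\bar A=\lambda e_1e_1^\top+(\lambda-\Delta\lambda)e_2e_2^\top$ and
$E=\epsilon(e_1e_2^\top+e_2e_1^\top)$ with $\epsilon>0$ small. Then
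$\rho(E,s)=\epsilon$. The dominant eigenvector of $A$ is a fixed point of
TPower, and its angle with $\bar x=e_1$ is
$\frac12\arctan(2\epsilon/\Delta\lambda)$.
\end{remark}

The inequality behind the theorem has a simple reading. Let
$\theta_t=\arccos|x_t^\top\bar x|$. Lemma~\ref{lem:step} in
Appendix~\ref{app:proof} says that
\[
\begin{aligned}
\lambda\cos\theta_{t-1}\sin\theta_t\le{}&
(\lambda-\Delta\lambda)\sin\theta_{t-1}\cos\theta_t\\
&+\rho(E,s)+(\bar k/k)^{1/2}(\lambda+\rho(E,s))\sin\theta_t .
\end{aligned}
\]
The first line alone is the classical estimate
$\tan\theta_t\le(1-\Delta\lambda/\lambda)\tan\theta_{t-1}$ for the power method.
Noise and truncation each add one term. The truncation term is at most of order
$\lambda(\bar k/k)^{1/2}$, which permits a weakly correlated start. It also
vanishes with $\theta_t$, so it leaves no residual error. For this reason one
inequality serves for the whole run.

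As an example, let $A$ be the sample covariance matrix of $n\ge s\log p$
independent draws from $N(0,\bar A)$. With high probability
$\rho(E,s)=O(\lambda\sqrt{s\log p/n})$ \citep[see, e.g.,][Section~2]{KSTZ26}.
On this event, and under the hypotheses of Theorem~\ref{thm:main},
\eqref{eq:new} gives
\[
\limsup_{t\to\infty}\;\min_{\pm}\|x_t\pm\bar x\|^2
=O\!\left(\frac{\lambda^2}{(\Delta\lambda)^2}\cdot\frac{k\log p}{n}\right).
\]

\section{Conclusion and Future Work}
\label{sec:conclusion}

The recovery guarantee for TPower follows from testing each update against the
part of $\bar x$ that the new iterate misses. The condition $\mu_2<1$ and the
factor $1/(1-\mu_2)$ in the original statement turn out to be unnecessary. The
test itself uses only that the update is an orthogonal projection followed by a
rescaling. It may therefore also shorten the analyses of low-rank and subspace
variants, which we have not attempted here.

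\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Dividing $A$, $\bar A$ and $E$ by $\lambda$ changes neither the iterates nor the
statement, so we take $\lambda=1$. Abbreviate
\[
\Delta=\Delta\lambda\le1,\quad \rho=\rho(E,s),\quad
r=(\bar k/k)^{1/2}\le\tfrac12,\quad
c_t=|x_t^\top\bar x|,\quad \sigma_t=\sqrt{1-c_t^2}.
\]
The lemma below describes one full iteration.

\begin{lemma}\label{lem:step}
If $Ax_{t-1}\neq0$, then
\[
\big(c_{t-1}-r(1+\rho)\big)\,\sigma_t\le(1-\Delta)\,c_t\,\sigma_{t-1}+\rho .
\]
\end{lemma}

\begin{proof}
We may assume $\sigma_t>0$. Choose signs $x=\pm x_{t-1}$ and $z=\pm x_t$ so that
$x^\top\bar x=c_{t-1}$ and $z^\top\bar x=c_t$. Let $y=Ax$, $F=F_t$ and
\[
h=\bar x-c_tz,\qquad\text{so that}\qquad
h^\top z=0,\quad h^\top\bar x=\|h\|^2=\sigma_t^2 .
\]
The vectors $x,z,h$ are supported in $\supp(x)\cup F\cup\supp(\bar x)$, which
has at most $s$ elements, so \eqref{eq:bilinear} applies to them. We estimate
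$h^\top y$ in two ways.

\emph{Upper bound.} By construction $y_F=\alpha z$, where
$|\alpha|=|z^\top Ax|\le1+\rho$. Let $M=\supp(\bar x)\setminus F$,
$N=F\setminus\supp(\bar x)$ and $j=|F\cap\supp(\bar x)|$. Then
$|M|=\bar k-j\le r^2(k-j)=r^2|N|$. No entry of $y$ on $M$ is larger in magnitude
than an entry on $N$, so $\|y_M\|\le r\|y_N\|=r|\alpha|\,\|z_N\|$. Also
$\|z_N\|\le\|z-c_t\bar x\|=\sigma_t$, because $\bar x$ vanishes on $N$. Since
$h$ is supported in $F\cup M$ and orthogonal to $y_F$,
\begin{equation}\label{eq:upper}
h^\top y=h^\top y_M\le r(1+\rho)\,\sigma_t^2 .
\end{equation}

\emph{Lower bound.} Write $y=c_{t-1}\bar x+w+Ex$ with
$w=\bar A(x-c_{t-1}\bar x)$. By Assumption~\ref{as:main}, $w\perp\bar x$ and
$\|w\|\le(1-\Delta)\sigma_{t-1}$. In particular
$h^\top w=-c_t(z-c_t\bar x)^\top w$, and so
\begin{equation}\label{eq:lower}
h^\top y\ge c_{t-1}\sigma_t^2-(1-\Delta)\,c_t\,\sigma_t\,\sigma_{t-1}
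-\rho\,\sigma_t .
\end{equation}
Combine \eqref{eq:upper} with \eqref{eq:lower} and divide by $\sigma_t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We first eliminate $\gamma(s)$ and $\delta(s)$. We have $\gamma(s)\ge1-\Delta$,
and the denominator of $\delta(s)$ is at most $\rho+(\Delta-2\rho)\le\Delta$.
Thus
\begin{equation}\label{eq:constants}
(1-\gamma(s)^2)/2\le\min(\Delta,\tfrac12),\qquad
\delta(s)\ge\sqrt2\,\rho/\Delta ,
\end{equation}
and the definition of $\mu_1$ gives
\begin{equation}\label{eq:budget}
\mu_1+r+\tfrac52\,\rho/\Delta\le\min(\Delta,\tfrac12)\,u(1-u^2).
\end{equation}
As $u(1-u^2)\le\frac12$, we read off from \eqref{eq:budget} that
$\mu_1\le\min(\Delta,\frac14)$, that $\rho<u$, and that
$3\rho/\Delta\le1-u^2$.

Suppose that $c:=c_{t-1}\ge u$, and write $\sigma=\sigma_{t-1}$. Then
$|\bar x^\top Ax_{t-1}|\ge c-\rho>0$, so $x_t$ is defined. We claim that
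\begin{equation}\label{eq:claim}
1-c_t\le(1-\mu_1)(1-c)\qquad\text{or}\qquad\sigma_t\le3\rho/\Delta .
\end{equation}
Assume that both fail. The point $(a,b)=(1-\mu_1)(c,\sigma)+\mu_1(1,0)$ lies in
the unit disc, by convexity. Failure of the first inequality means $c_t<a$, and
hence $\sigma_t>b=(1-\mu_1)\sigma$. Dividing Lemma~\ref{lem:step} by $\sigma_t$
and using $\mu_1\le\Delta$, we get
\[
c-r(1+\rho)-\frac{\rho}{\sigma_t}
\le\frac{(1-\Delta)\,a}{1-\mu_1}\le(1-\Delta)c+\mu_1 .
\]
Next, $1-c^3\le\frac32(1-c^2)\le\frac32\sigma\le2\sigma_t$, where the first step
is $(1-c)^2(c+\frac12)\ge0$ and the last uses $\mu_1\le\frac14$. Failure of the
second inequality therefore gives
\[
\frac{\rho}{\sigma_t}\le\frac{\rho\,(c^3+2\sigma_t)}{\sigma_t}
<\frac{\Delta c^3}{3}+2\rho .
\]
Adding the last two displays, and using $r\le\frac12$ and \eqref{eq:budget}, we
find
\[
\Delta\,(c-c^3/3)<\mu_1+r+\tfrac52\rho\le\Delta\,(u-u^3/3).
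\]
This is impossible, because $c\ge u$ and $v-v^3/3$ increases on $[0,1]$. So
\eqref{eq:claim} holds.

Either alternative in \eqref{eq:claim} keeps $c_t\ge u$: the first gives
$c_t\ge c$, and the second gives $\sigma_t^2\le\sigma_t\le1-u^2$. By induction,
\eqref{eq:claim} holds for all $t\ge1$. Since $\sqrt{1-c_t}\le\sigma_t$, it
implies
\[
\sqrt{1-c_t}\le
\max\big\{\sqrt{1-\mu_1}\,\sqrt{1-c_{t-1}},\;3\rho/\Delta\big\},
\]
and iterating proves \eqref{eq:new}. Finally, \eqref{eq:old} follows because
$\sqrt{1-\mu_1}\le\mu$ and, by \eqref{eq:constants},
$3\rho/\Delta\le\sqrt5\,\delta(s)\le\sqrt5\,\delta(s)/(1-\mu_2)$.
\end{proof}

\end{document}
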